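# Exact Transductive Support Vector Machines with the margin VC dimension as exponent

Claude

*Autonomous unpublished manuscript*

Training a Transductive Support Vector Machine (*TSVM*) is a non-convex problem. Esposito and Martin proposed solving it exactly by random sampling, in time $2^{O(\delta^2)}$ times a polynomial, and interpreted the combinatorial dimension $\delta$ as a number of support vectors. We show that $\delta$ can be linear in the number of points when the optimum has three support vectors. We then give a deterministic exact algorithm whose exponent is the margin VC dimension of the unlabeled data. Let $\lambda$ be the scale of the problem, which is $1+C$ for a normalized kernel and a common penalty $C$. The algorithm solves at most $\min\{2^{O(\lambda s)},(2+\lambda)^{O(\sigma)}\}$ convex quadratic programs, whatever the number of points. Here $s$ is the number of support vectors of the optimum, and $\sigma$ is the largest number of support vectors of an inductive *SVM*, trained on part of the data, that costs no more than the optimum. Under standard complexity assumptions, the dependence on $\lambda$ cannot be reduced to a fixed polynomial in either bound.

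**Keywords:** Transduction, Support Vector Machine, Branch and Bound, VC Dimension, Parameterized Complexity

## 1. Introduction

Many optimization problems have a solution determined by a few constraints, and one would like their running time to reflect this. For inductive *SVMs*, Balcázar, Dai, Tanaka and Watanabe (2008) achieved it with the sampling method of Clarkson (1995). Esposito and Martin (2014) took this approach to *TSVM* (Vapnik, 1995), where the missing labels are also optimized, using violator spaces (Gärtner, Matoušek, Rüst and Škovroň, 2008). Their algorithm *STSVM* makes an expected $O(\delta\log n)$ calls to an exact solver on samples of size $O(\delta^2)$, which gives the factor $2^{O(\delta^2)}$. They describe this as exponential in the number $s$ of support vectors of the optimum. However, a basis of a non-convex problem must also contain the points that rule out competing labelings, and these can be almost the whole data set (Proposition 6.1). Faster algorithms in terms of $\delta$ (Matoušek, Sharir and Welzl, 1996) do not remove this obstacle.

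Other exact methods use integer programming (Bennett and Demiriz, 1998), branch and bound (Chapelle, Sindhwani and Keerthi, 2006), or branch and cut (Piccialli, Schwiddessen and Sudoso, 2023). We know of no sparsity-dependent guarantee for them. The closest worst-case bounds concern hard margins without labels. For $n$ points in the unit ball of $\mathbb R^d$ and optimal margin $\gamma$, Peng, Mukherjee, Singh, Schuurmans and Xu (2012) obtain time $O(n^{d+2})$. Karnin, Liberty, Lovett, Schwartz and Weinstein (2012) obtain $(1/\gamma)^{O(d)}$ and $n^{O(1/\gamma^2)}$, up to polynomial factors.

In this paper we solve *TSVM* exactly, for any kernel and for linear or quadratic losses, with
$$\Big(2+\frac{W}{v+1}\Big)^{O(v+1)}$$
convex programs. Here $W$ is the normalized optimal cost, equal to $1/(2\gamma^2)$ in the hard margin setting above, and $v$ is the number of unlabeled points that can be shattered at the optimal cost. The analysis has three consequences.

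- For fixed penalties and a bounded kernel, the time is $2^{O(s)}$ times a polynomial. This establishes the dependence on the support vectors sought by Esposito and Martin, without randomization and with the exponent $\delta^2$ replaced by $s\le\delta$.
- In terms of the sparsity $\sigma$ of the inductive *SVMs*, the penalties and the kernel scale enter the exponent only logarithmically.
- For hard margins, the dimension $d$ in the bound of Karnin et al. is replaced by $v$, which is bounded in terms of the margin even in infinite dimension.

Our bounds depend on the scale $\lambda$. When it is very large, the scale-free bounds in terms of $\delta$ or $d$ can be smaller. Section 6 shows that bounds in terms of support vectors must depend on the scale.

## 2. Shattering and counting tools

We use three standard tools. Throughout, $t_+=\max(t,0)$.

**Lemma 2.1** (Sauer, 1972): *A family of more than $\sum_{j<k}\binom mj$ labelings of $m$ points shows all $2^k$ patterns on some $k$ of the points.*

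**Lemma 2.2:** *For an integer $H\ge0$ and a real $m>0$, $\sum_{j\le m}\binom Hj\le\big(e(1+H/m)\big)^m$.*

*Proof.* With $x=m/(m+H)$ we have $x^m\sum_{j\le m}\binom Hj\le(1+x)^H\le e^m$. □

**Lemma 2.3** (Change of measure): *Let $\Pi$ be the orthogonal projection onto a subspace $E$ of a Euclidean space. For $\tau>0$ and $0<\varepsilon\le1$, let $P=N(0,\tau\,\mathrm{Id})$ and $Q=N\big(w,\tau(\varepsilon\Pi+\mathrm{Id}-\Pi)\big)$. Every measurable $G$ with values in $(0,1]$ satisfies*
$$\ln \mathbb E_P G\ \ge\ \mathbb E_Q\ln G-\frac{\|w\|^2}{2\tau}-\frac{\dim E}{2}\ln\frac1\varepsilon .$$

*Proof.* Jensen's inequality applied to $\mathbb E_Q[G\,dP/dQ]$ gives $\ln\mathbb E_PG\ge\mathbb E_Q\ln G-\mathrm{KL}(Q\|P)$. The divergence equals $\|w\|^2/(2\tau)+\frac12(\varepsilon-1-\ln\varepsilon)\dim E$. □

## 3. Transductive Support Vector Machines

The data are a labeled set $\mathcal L$, containing both classes, and an unlabeled set $\mathcal U$ of size $u$. There are $n$ points in all. Write $\varphi_i$ for the feature vector of $x_i$ and $f(x_i)=\langle w,\varphi_i\rangle+b$. We may work in the span of the $\varphi_i$. Let $C_i=C>0$ on $\mathcal L$, let $C_i=C^*>0$ on $\mathcal U$, and let $p\in\{1,2\}$.

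A *labeling* $y$ assigns signs to a subset $A$ of the data and respects the known labels. Its objective is
$$F_y(w,b)=\tfrac12\|w\|^2+\sum_{i\in A}C_i\,\xi_i^{\,p},\qquad \xi_i=(1-y_if(x_i))_+ .$$
Its *cost* is the minimum of $F_y$, which is the value of an inductive *SVM*. A labeling is *complete* if $A=\mathcal L\cup\mathcal U$. The *TSVM* problem, as posed by Esposito and Martin, is
$$J^*=\min_{y\text{ complete}}\ \min_{w,b}F_y(w,b). \tag{1}$$
Since both classes occur, $J^*>0$. We normalize by setting
$$R=\max_i\|\varphi_i\|,\qquad \kappa=R^2+1/C^*,\qquad W=\kappa J^*,\qquad \lambda=\kappa\max(C,C^*).$$

The *support vectors* of a labeling are the points with nonzero multiplier in a sparsest optimal dual solution. The other points have zero slack, and deleting them changes neither the cost nor the unique optimal $w$.

**Definition 1:** A labeling of any subset of the data is *cheap* if its cost is at most $J^*$. We denote by

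- $s$ the number of support vectors of an optimal complete labeling (the least such number if there are several);
- $\sigma$ the largest number of support vectors of a cheap labeling;
- $v$ the largest size of a set $S\subseteq\mathcal U$ all of whose labelings are cheap.

We call $v$ the *margin VC dimension*. For hard margins, it is the largest number of unlabeled points that can be shattered with the optimal margin. Note that $1\le s\le\sigma$.

### 3.1. What sparsity implies

A *basis* of the data is a minimal subset on which the *TSVM* optimum is still $J^*$. The combinatorial dimension $\delta$ is at least the size of any basis.

**Observation 1:** *$W\le\lambda s$ and $s\le\delta$.*

*Proof.* Take an optimal labeling $y^*$ with $s$ support vectors. Its restriction to them has cost $J^*$. Evaluating that restriction at $(w,b)=(0,0)$ gives $J^*\le s\max(C,C^*)$.

The restriction of $y^*$ to a basis also has cost $J^*$. Its optimal dual vector, padded with zeros, is therefore optimal for $y^*$. Hence $s\le\delta$. □

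**Observation 2:** *$v=O(\sigma)$.*

*Proof.* Let $S$ attain $v$. For any labeling of $S$, the support vectors and their labels determine $w$. The other labels are obtained by thresholding $\langle w,\varphi_i\rangle$, which can be done in at most $v+1$ ways. Thus
$$2^v\le(v+1)\sum_{j\le\sigma}\binom vj2^j\le(v+1)\,8^\sigma\sum_j\binom vj4^{-j}=(v+1)\,8^\sigma(5/4)^v .$$
So $(8/5)^v\le(v+1)8^\sigma$, which gives the claim. □

The analysis uses $v$ through a geometric property.

**Definition 2:** An integer $k\ge1$ is *admissible* if $J^*\le kC^*$ and some subspace $E$ of dimension at most $2k$ satisfies
$$\operatorname{dist}(\varphi_i,E)^2\le 2k/J^*\quad\text{for all } i\in\mathcal U .$$

Projecting $E$ onto the span of the data preserves this property.

**Observation 3:** *The integer $\lceil W\rceil$ is admissible. If $v<u$, then $v+1$ is admissible.*

The proof uses Auerbach's maximum volume construction. For other volumetric estimates of shattering, see Mendelson and Schechtman (2004).

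*Proof.* For the first claim take $E=\{0\}$ and use $W=R^2J^*+J^*/C^*$.

Now let $k=v+1\le u$. Any $k$ unlabeled points have a labeling that is not cheap, and its cost is at most $kC^*$. Hence $J^*<kC^*$.

If the unlabeled feature vectors span fewer than $2k$ dimensions, let $E$ be their span. Otherwise choose a set $B$ of $2k$ of them spanning a parallelepiped of maximum volume. For $j\in B$, let $E_j$ be the span of the other vectors of $B$, and put $d_j=\operatorname{dist}(\varphi_j,E_j)>0$. By maximality, every unlabeled vector is within $d_j$ of $E_j$. It suffices to find $j$ with $d_j^2\le2k/J^*$.

Suppose there is none. The dual basis $(\varphi_j^*)_{j\in B}$ in the span of $B$ satisfies $\|\varphi_j^*\|=1/d_j$. For a labeling $y$ of $B$, the vector $w_y=\sum_jy_j\varphi_j^*$ with $b=0$ has zero slack. For uniformly random $y$,
$$\mathbb E\|w_y\|^2=\sum_{j\in B}d_j^{-2}\le J^*.$$
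By Markov's inequality, at least $2^{2k-1}$ labelings of $B$ are cheap. This exceeds $\sum_{j<k}\binom{2k}j$. Restrictions of cheap labelings are cheap, so Lemma 2.1 gives $v\ge k$, a contradiction. □

## 4. Search trees for *TSVM*

Our main result concerns Algorithm 1 of Section 5, which needs no knowledge of $s$, $\sigma$, $v$ or $J^*$.

**Theorem 4.1:** *For $p=1$ and $p=2$, Algorithm 1 deterministically finds a global optimum of (1). The number $N$ of convex quadratic programs it solves satisfies*
$$N\le(2+W/k)^{O(k)} \tag{2}$$
*for $k=v+1$ and for every admissible $k$. In particular,*
$$N\le 2^{O(\lambda s)}\qquad\text{and}\qquad N\le(2+\lambda)^{O(\sigma)}. \tag{3}$$
*The implied constants are absolute. If the Gram matrix and the penalties are rational, the running time is $N$ times a polynomial in the input length. All optimal labelings can be listed within the same bounds.*

We first define the search trees and prove two lemmas about them. As in Chapelle et al. (2006), we branch on labels and use inductive *SVMs* as lower bounds. We also confine the unregularized offset $b$ to a short interval.

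Fix an integer $T\ge1$ and divide $[-3T,3T]$ into $384T^2$ closed intervals of length $1/(64T)$. A *node* is a pair $(y,I)$, where $I$ is one of these intervals and $y$ labels a set $A\supseteq\mathcal L$. The *roots* are the nodes with $A=\mathcal L$. The *value* of a node is
$$c(y,I)=\kappa\min\{F_y(w,b): b\in I\}.$$

At each node fix a minimizer, with decision function $f$. The *predicted label* of $i\notin A$ is the sign of $f(x_i)$, taken positive at zero. The *violation* of an incomplete node is
$$\eta=\max_{i\notin A}\,(1-|f(x_i)|)_+ .$$
Its children have the same interval and are defined as follows.

- **Branching.** If $\eta>1/(32T)$, take the first point attaining $\eta$. One child gives it the predicted label. The other child, called the *flip*, gives it the opposite label.
- **Closing.** Otherwise there is a single child, which gives every remaining point its predicted label.

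Values never decrease along a path. The next two lemmas adapt the usual coreset progress argument (Bădoiu, Har-Peled and Indyk, 2002; Har-Peled, Roth and Zimak, 2007).

**Lemma 4.2** (Progress): *Let $y'$ extend $y$ by one label $y_i$. Suppose that $1-y_if(x_i)\ge a$ at the node $(y,I)$, where $1/(32T)\le a\le1$. Then $c(y',I)\ge c(y,I)+a^2/8$. In particular, adding a label opposite to the predicted one raises the value by at least $1/8$.*

*Proof.* Let $(w,b)$ and $(w',b')$ be the two minimizers, and put $\Delta=\|w'-w\|$. The function $F_y-\frac12\|w\|^2$ is convex, and $(w,b)$ minimizes $F_y$ on a convex set containing $(w',b')$. Hence
$$F_y(w',b')\ge F_y(w,b)+\Delta^2/2.$$
Let $\xi$ be the slack of $i$ at $(w',b')$, truncated at 1. Since $|b'-b|\le a/2$, we have $R\Delta+\xi\ge a/2$. For both values of $p$, the loss of $i$ is at least $C^*\xi^2$. By the Cauchy–Schwarz inequality,
$$c(y',I)-c(y,I)\ge\tfrac12\big(R^2+1/C^*\big)\big(\Delta^2+C^*\xi^2\big)\ge\tfrac12(R\Delta+\xi)^2\ge a^2/8 .$$
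The last assertion is the case $a=1$. □

**Lemma 4.3** (Violation): *An incomplete node with violation $\eta$ has value at least $(1-\eta)^2W$.*

*Proof.* We may assume $\eta<1$. Multiply the minimizer by $t=1/(1-\eta)$ and give the remaining points their predicted labels. These points then have zero slack. Since $(1-tz)_+\le t(1-z)_+$ for $t\ge1$, each term of $F_y$ grows by a factor of at most $t^2$. Problem (1) does not restrict $b$, so $W\le t^2c(y,I)$. □

## 5. The algorithm

The trees are searched in order of value, and $T$ is found by doubling.

> **Algorithm 1**
>
> For $T=1,2,4,\dots$:
>
> 1. Put all roots of value at most $T$ in an empty priority queue.
> 2. While the queue is not empty, extract a node of least value.
>    - If it is complete, return its labeling and minimizer.
>    - Otherwise, evaluate its children and insert those of value at most $T$.

Call a node *live* if its value is at most $\theta=\min(T,W)$.

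### 5.1. Correctness

**Lemma 5.1:** *Algorithm 1 extracts only live nodes, and it returns a global optimum in the first round with $T\ge W$. If that round is continued until no node of value at most $W$ remains, every optimal labeling is extracted.*

*Proof.* Complete nodes have value at least $W$. A round with $T<W$ therefore extracts only live, incomplete nodes. It ends because the trees are finite.

Let $T\ge W$, and let $(y^*,w^*,b^*)$ be any optimum. If $b^*>1+R\|w^*\|$, lowering $b^*$ to that value keeps the slack of positive points at zero and reduces the slack of negative points. This contradicts optimality. Together with the symmetric argument, we get
$$|b^*|\le1+R\|w^*\|\le1+\sqrt{2W}\le3T .$$

Call $(y,I)$ *compatible* if $y^*$ extends $y$ and $b^*\in I$. Some root is compatible, and every compatible node has value at most $W$. A compatible branching node has a compatible child.

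A compatible closing node has value at least $W-2\eta T\ge W-1/16$, by Lemma 4.3. If one of its predicted labels disagreed with $y^*$, adding the label from $y^*$ would give a compatible node of value at least $W+1/16$, by Lemma 4.2. This is impossible, so the child of the closing node carries $y^*$.

Thus the queue contains a node of value at most $W$ until $y^*$ is extracted. In particular, the first complete node extracted has value exactly $W$. All the claims follow. □

### 5.2. Convergence and complexity

Fix a round and one root. In the next three lemmas we omit the children of closing nodes, which at most halves the number of live nodes. The *depth* of a node is then the number of branchings leading to it. The *gap* of a live node of value $c$ is $g=\theta-c\ge0$.

**Lemma 5.2:** *A live node at depth $j\ge1$ has gap at most $32T^2/j$, and $j\le1024T^2$.*

*Proof.* At a live branching node, Lemma 4.3 gives $g\le\theta-(1-\eta)^2\theta\le2\eta T$. Also $\eta>1/(32T)$. Lemma 4.2 with $a=\eta$ shows that the gap $g'$ of a live child satisfies
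$$g'\le g-\frac{\max(g,1/16)^2}{32T^2}.$$
If $g'>0$, then $1/g'-1/g\ge(g-g')/g^2\ge1/(32T^2)$. Summing along the path proves the first claim.

At depth $512T^2$ the gap is at most $1/16$. Each later step lowers it by at least $1/(8192T^2)$, so there are at most $512T^2$ further steps. □

To count nodes near the root, we show that a random classifier reaches each live node with substantial probability. The Gaussian comparison used here comes from regret bounds for Bayesian logistic regression (Kakade and Ng, 2004). Randomness appears only in the analysis.

**Lemma 5.3:** *Let $k$ be admissible and $h\ge1$. At each depth $j\le h$, the number of live nodes is at most*
$$\big[e\,(2+h/k)^{36}\,(1+W/k)\big]^k .$$

*Proof.* Let $E$ be as in Definition 2, and fix $b_0$ in the interval of the root. Put
$$\beta=4\ln(2+h/k),\qquad \tau=\frac{J^*}{8k\beta},\qquad \varepsilon=\frac1{1+W/k},\qquad \psi(t)=\frac1{1+e^{-\beta t}} .$$

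Draw $z$ from $P=N(0,\tau\,\mathrm{Id})$ and walk down from the root. At a node branching on point $i$, choose the label $y_i$ with probability $\psi\big(y_i(\langle z,\varphi_i\rangle+b_0)\big)$. The two probabilities sum to one. Stop at any node that does not branch.

Fix a live node at depth $j$, with minimizer $(w,b)$ and slacks $\xi_i$. Let $D\subseteq\mathcal U$ be the $j$ points labeled along its path. The walk reaches this node with probability $\mathbb E_PG$, where
$$G(z)=\prod_{i\in D}\psi\big(y_i(\langle z,\varphi_i\rangle+b_0)\big).$$
Since the node is live,
$$\frac{\|w\|^2}{2\tau}\le8k\beta,\qquad \sum_{i\in D}\xi_i^p\le\frac{J^*}{C^*}\le k. \tag{4}$$

Let $Q$ be the distribution of Lemma 2.3, centered at $w$. Under $Q$, the variable $Z_i=y_i\langle z-w,\varphi_i\rangle$ is a centered Gaussian. As $\varepsilon R^2J^*\le\varepsilon W\le k$, its variance is at most
$$\tau\Big(\varepsilon R^2+\frac{2k}{J^*}\Big)\le\frac{3k}{8k\beta}\le\frac1{2\beta}.$$
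Using $|b-b_0|\le1/4$ and $\xi_i-\xi_i^p\le1/4$, we also have
$$y_i(\langle z,\varphi_i\rangle+b_0)\ge\tfrac34-\xi_i+Z_i\ge\tfrac12-\xi_i^p+Z_i .$$

The function $-\ln\psi(t)$ is decreasing, $\beta$-Lipschitz and at most $e^{-\beta t}$. Therefore the contribution of $i$ to $\mathbb E_Q[-\ln G]$ is at most
$$\beta\xi_i^p+\mathbb E_Q\,e^{-\beta(1/2+Z_i)}\le\beta\xi_i^p+e^{-\beta/4}\le\beta\xi_i^p+k/h .$$
Summing over $D$ and using (4) gives $\mathbb E_Q[-\ln G]\le(\beta+1)k$. Lemma 2.3 now yields
$$-\ln\mathbb E_PG\le(9\beta+1)k+k\ln(1+W/k).$$
The events of reaching distinct nodes of depth $j$ are disjoint, which proves the bound. □

The depth can be of order $T^2$, so Lemma 5.3 alone would lose a factor $\log k$ in the exponent. We avoid this loss by showing that flips become rare deep in the tree. Describing a path by the positions of its mistakes is a familiar device in online learning (Ben-David, Pál and Shalev-Shwartz, 2009).

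**Lemma 5.4:** *Let $k\ge1$ and $h=\lceil32T^2/k\rceil$. A live node at depth $h$ has at most $[4e(1+h/k)]^{16k}$ live descendants at any given depth.*

*Proof.* For $m\ge0$, let block $m$ consist of the $2^mh$ steps from depth $2^mh$ to depth $2^{m+1}h$. On a path to a live node, the gap at the start of block $m$ is at most $k2^{-m}$, by Lemma 5.2. Each flip lowers the gap by at least $1/8$, so the block contains at most $8k2^{-m}$ flips.

A path of given length is determined by the positions of its flips. By Lemma 2.2, the logarithm of the number of paths is at most
$$\sum_{m\ge0}\frac{8k}{2^m}\Big(1+\ln\Big(1+\frac{4^mh}{8k}\Big)\Big)\le\sum_{m\ge0}\frac{8k}{2^m}\big(1+m\ln4+\ln(1+h/k)\big).$$
The last sum equals $16k\ln\big(4e(1+h/k)\big)$. □

*Proof of Theorem 4.1.* Lemma 5.1 gives correctness and the listing of all optima. It also shows that $T\le2W+1$ in every round, and that each quadratic program belongs to a root or to a child of a live node.

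Put $X=2+W/k$. Then $T/k\le2X$ and $T\le2kX\le X^{k+1}$. Hence the numbers of rounds, of roots and of live depths are all $X^{O(k)}$.

Suppose $k$ is admissible, and let $h=\lceil32T^2/k\rceil$. Then $h/k\le1+128X^2$. By Lemmas 5.3 and 5.4, each tree has $X^{O(k)}$ live nodes at each depth. This proves (2) for admissible $k$.

If $v<u$, then $k=v+1$ is admissible by Observation 3. If $v=u$, each tree has fewer than $2^{u+1}=2^k$ nodes, so (2) holds for $k=v+1$ in this case too.

Taking $k=\lceil W\rceil$ and using $W\le\lambda s$ gives the first bound in (3). For the second, Observation 2 gives $v+1\le c_0\sigma$ for an absolute constant $c_0\ge1$. The function $k\ln(2+W/k)$ increases with $k$, and $W\le\lambda\sigma$. So
$$N\le\big(2+W/(c_0\sigma)\big)^{O(\sigma)}\le(2+\lambda)^{O(\sigma)}.$$

Finally, write $w$ as a linear combination of the $\varphi_i$. Since $T\le2\lambda n+1$, each node is then a rational convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). □

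### 5.3. Hard margins and Gaussian kernels

**Corollary 5.5:** *A feasible hard margin TSVM with optimal margin $\gamma$ can be solved with*
$$\Big(2+\frac{R^2}{\gamma^2(v+1)}\Big)^{O(v+1)}$$
*convex programs. The same holds for the furthest hyperplane problem, in which $\mathcal L=\emptyset$ and $b=0$.*

*Proof.* Require all slacks to be zero, drop the loss terms, and give infeasible nodes infinite value. Then $\kappa=R^2$ and $W=R^2/(2\gamma^2)$, and the condition $J^*\le kC^*$ is not needed. Observation 3 and Lemmas 4.2–5.4 hold with the same proofs. For the furthest hyperplane problem, use the single interval $I=\{0\}$. □

Here $v\le d+1$ for features in $\mathbb R^d$, and $v=O(\sigma)$ in any dimension.

The next corollary covers low-dimensional data such as the *two moons* benchmark. For fixed $s$ it is quasi-polynomial in the penalty.

**Corollary 5.6:** *Fix $d$ and $\rho$. Suppose the inputs lie in $\{x\in\mathbb R^d:\|x\|\le\rho\}$, the kernel is $e^{-\|x-x'\|^2/2}$, and $C=C^*$. Then*
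$$N\le(2+C)^{O(s+\log^d(2+C))},$$
*where the implied constant depends only on $d$ and $\rho$.*

*Proof.* Use the features $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. Let $E$ be spanned by the coordinates of degree at most $m$. The squared distance from a feature vector to $E$ is
$$e^{-\|x\|^2}\sum_{j>m}\frac{\|x\|^{2j}}{j!}\le2^{-m}e^{\rho^2}.$$
This is at most $1/C$ for some $m=O(\log(2+C))$. Since $J^*\le Cs$, the integer $k=s+\binom{m+d}d$ is admissible. Moreover $W/k\le1+C$, so (2) applies. □

## 6. Hard instances

All instances in this section use the linear kernel. The first two propositions share a construction with $p=2$ and $C=C^*=1/2$.

Label $(1,0)$ positive and $(-1,0)$ negative, and add the unlabeled point $q=(t,1)$. Let $J_\pm$ and $f_\pm$ be the cost and decision function when $q$ has label $\pm1$. At $t=0$, the stationarity equations give
$$f_\pm(x)=\tfrac23x_1\pm\big(\tfrac25x_2+\tfrac15\big),$$
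and all three slacks are positive. For small $t$ the minimizers are therefore unique, rational in $t$ and smooth. At $t=0$ we have $J_+=J_-$ and $dJ_\pm/dt=\mp4/15$. Hence $\Gamma=J_--J_+$ is positive for small $t>0$, and tends to zero with $t$.

**Proposition 6.1:** *For every $n\ge4$ there is a planar instance with $\lambda\le8$, a unique optimum, $s=3$ and $\delta\ge n-3$.*

*Proof.* Add $m=n-3$ unlabeled copies of $(a,-2)$, where $1\le a\le3$. Let $G_m(a)$ be the least cost with $q$ positive. It is continuous in $a$ and $t$.

At $t=0$ we have $f_-(a,-2)\ge19/15$, $f_+(3,-2)=7/5$ and $f_+(1,-2)=1/15$. The last value shows that $G_1(1)>J_+=J_-$ at $t=0$. For small $t>0$ it follows that $f_-$ has no slack on the copies, and
$$G_m(3)=J_+<J_-<G_1(1)\le G_m(1).$$

Take the least $a$ with $G_m(a)=J_-$. A corresponding minimizer has positive slack on the copies. Otherwise, since the squared hinge is differentiable, it would be stationary for the three-point problem and would cost $J_+$. Hence $G_{m-1}(a)<J_-$. After decreasing $a$ slightly,
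$$G_{m-1}(a)<J_-<G_m(a).$$
The unique optimum is now $f_-$, with three support vectors. Deleting any copy lowers the optimal cost, so every basis contains all the copies. Finally, $R^2\le13$ gives $\lambda\le8$. □

On these instances a sample has no violators only if it contains all $n-3$ copies. The guarantee for *STSVM* is therefore at least exponential in $n$, while Algorithm 1 solves $O(1)$ convex programs.

Below, an *exact algorithm* is one that is correct on all instances.

**Proposition 6.2:** *Unless P = NP, no exact algorithm runs in time polynomial in the input length and $\lambda$ on the instances with $s=3$. The same holds for randomized algorithms unless NP ⊆ BPP.*

*Proof.* Karnin et al. (2012, Theorem 5.4 of the arXiv version and its proof) show the following for some rational constant $0<\epsilon<1$. Given integer vectors $a_1,\dots,a_m\in\mathbb R^d$ of norm at most $\sqrt{12}$, let $\mu=\max_{\|z\|=1}\min_j|\langle z,a_j\rangle|$. It is NP-hard to distinguish $\mu\ge1/\sqrt d$ from $\mu\le(1-\epsilon)/\sqrt d$.

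Let $q_0=(9/10,-2)$. At $t=0$ we have $f_+(q_0)=0$ and $f_-(q_0)=6/5$. Fix a rational $t>0$ so small that:

- $f_-(q_0)>1$ and $0<2\Gamma\le(\epsilon/4)^2$;
- every $(w,b)$ whose three-point objective with $q$ positive is at most $J_-$ satisfies $|f(q_0)|\le\epsilon/4$.

The second condition can be met because these sublevel sets are uniformly bounded and shrink to the unique minimizer as $t\to0$.

Choose a rational $M=\Theta(\sqrt d)$, with $O(\log d)$ bits, such that
$$(1+\epsilon/4)^2d<2M^2\Gamma<\Big(\frac{1-\epsilon/2}{1-\epsilon}\Big)^2d .$$
Embed the three points in $\mathbb R^{2+d}$ and add the unlabeled points $(q_0,Ma_j)$. Then $\lambda=O(d)$. Write the last $d$ weights as $z/M$.

Suppose $\mu\ge1/\sqrt d$. Combine $f_+$ with an optimal direction $z$ of length $(1+\epsilon/4)\sqrt d$. The new points have zero slack, so $J^*\le J_++\|z\|^2/(2M^2)<J_-$.

Suppose $\mu\le(1-\epsilon)/\sqrt d$, and consider a solution with $q$ positive and cost at most $J_-$. Its three-point part costs at least $J_+$. Hence $\|z\|^2\le2M^2\Gamma$, and each new slack is at most $\epsilon/4$. It follows that $|\langle z,a_j\rangle|\ge1-\epsilon/2$ for all $j$. This forces $\|z\|\ge(1-\epsilon/2)\sqrt d/(1-\epsilon)$, a contradiction. So the optimum is $f_-$ with $z=0$, which gives $J^*=J_-$ and $s=3$.

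Run the supposed algorithm up to its time bound for $s=3$. It halts with value $J_-$ exactly in the second case. For a randomized algorithm the same test has bounded error. □

The last construction follows the orthogonal planes technique of Giannopoulos, Knauer, Rote and Werner (2009).

**Proposition 6.3:** *Let $p=1$.*

1. *For all $r\ge m\ge2$ there is an instance with $\sigma\le2m+2$, $\lambda=O(m^2r^2)$ and $(2r)^m$ optimal labelings. Thus the bound $(2+\lambda)^{O(\sigma)}$ for listing all optima is tight up to the constant in the exponent.*
2. *Unless FPT = W[1], no exact algorithm runs in time $\Phi(\sigma)$ times a polynomial in the input length and $\lambda$, for any computable function $\Phi$.*

*Proof.* For $1\le j\le r$ let $\nu_j=(r^2-j^2,\,2rj)/(r^2+j^2)$. These unit vectors lie in the first quadrant, at angles at least $1/r$ from each other. Put $\nu_{r+1}=-\nu_1$ and
$$a_j=2(\nu_{j+1}-\nu_j)/\|\nu_{j+1}-\nu_j\|^2 .$$
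Then $\|a_j\|=O(r)$. On the unit circle, $|\langle z,a_j\rangle|<1$ exactly on the open arc from $\nu_j$ to $\nu_{j+1}$ and on its antipode, and the value is 1 at their endpoints. So the points of the closed unit disc with $|\langle z,a_j\rangle|\ge1$ for all $j$ are exactly $\pm\nu_1,\dots,\pm\nu_r$.

Work in $\mathbb R\times(\mathbb R^2)^m$ and write $w=(w_0,z_1,\dots,z_m)$. Place unlabeled copies of all the $a_j$ in each of the $m$ planes. Add the points $\pm e_0/m$ with labels $\pm1$, where $e_0$ is the first unit vector.

A solution with zero slack has $w_0\ge m(1+|b|)$ and $\|z_i\|\ge1-|b|$. Its cost is therefore at least $J_0=(m^2+m)/2$. Equality holds exactly when $b=0$, $w_0=m$ and every $z_i$ is one of the $\pm\nu_j$.

Set $C=C^*=2J_0+1$. For any labeling of cost at most $J_0$, duality gives $\sum_i\alpha_i=\text{cost}+\frac12\|w\|^2<C$ for the multipliers $\alpha_i$. Hence all its slacks vanish. By Carathéodory's theorem, the representation $(w,0)=\sum_i\alpha_iy_i(x_i,1)$ can be reduced to at most $2m+2$ of the same points. The new nonnegative coefficients sum to $\|w\|^2<C$, so they are again optimal multipliers.

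Thus $J^*=J_0$ and $\sigma\le2m+2$. Distinct optimal vectors $w$ have distinct labelings, which proves part 1.

For part 2 we reduce from $m$-Clique, which is W[1]-hard (Downey and Fellows, 1995). Take a graph on $\{1,\dots,r\}$. For each pair of planes $i<i'$, and each ordered pair $(j,j')$ of equal or nonadjacent vertices, add one unlabeled point. It has component $2r\,\nu_j^\perp$ in plane $i$, component $2r(2r+1)\,\nu_{j'}^\perp$ in plane $i'$, and is zero elsewhere. Here $\perp$ denotes rotation by a right angle.

For $a\ne j$ we have $1/(2r)\le|\langle\nu_a,\nu_j^\perp\rangle|\le1$. So, at a solution of cost $J_0$ described above, the new point has $f=0$ if $z_i=\pm\nu_j$ and $z_{i'}=\pm\nu_{j'}$, and has $|f|\ge1$ otherwise.

Consequently $J^*=J_0$ if and only if the graph has an $m$-clique. In that case $\sigma\le2m+2$ as before, and $\lambda$ is always polynomial in $r$. Running the supposed algorithm up to its time bound for $\sigma\le2m+2$ decides $m$-Clique in fixed-parameter time. □

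## 7. Conclusions and Future Work

The combinatorial dimension of *TSVM* does not measure the sparsity of its solution. Nevertheless, for fixed penalties and a bounded kernel, the problem can be solved exactly in time single-exponential in the number of support vectors of the optimum. More generally, the exponent is at most proportional to the margin VC dimension times a logarithm of the normalized cost.

The results are worst-case bounds. We have not optimized the constants or run experiments. Like problem (1), they do not include a class balance constraint. It remains open which balance constraints allow similar bounds, and whether the term $C/C^*$ can be removed from $\lambda$ when unlabeled points have a much smaller penalty.
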